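# Multifractal Cascades from Microcanonical Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Microcanonical scattering models are motivated by the maximum entropy principle, but they are sampled by gradient descent from white noise. We analyze both models when the energy consists of second order scattering $\mathbf l^1$ norms, computed at all scales in an orthonormal wavelet basis. The nonsmooth gradient flow converges exponentially to the microcanonical set from every initial point. With Haar wavelets this holds for almost every observed signal. With Daubechies wavelets it holds below an intermittency threshold independent of the signal size. From white noise, the flow reaches an envelope which is close in relative entropy per scale to a multiplicative cascade. This cascade is binomial for Haar wavelets, and has log-normal exponents for Daubechies wavelets at weak intermittency. The maximum entropy model with the same constraints is different: for a binomial target, it splits into a bounded noise and a part which looks atomic at most scales. Gradient descent thus recovers a multifractal process that maximum entropy misses.

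## 1 Introduction

Turbulent dissipation and financial volatility are intermittent fields, whose activity occurs in bursts at all scales. Multiplicative cascades are their classical models [12, 14]. Scattering moments detect this behavior: for multifractal random measures, normalized second order moments tend to a positive constant as the two scales separate [3]. We ask what is obtained when a new signal is synthesized from such moments.

Bruna and Mallat [2] define two models from the energy vector $y=\Phi(\bar x)$ of one observation. The maximum entropy model is uniform on the set where $\Phi(x)$ is close to $y$. The gradient descent model transports white noise by minimizing $|\Phi(x)-y|^2$, and serves as a fast substitute for the first. With extensions of the scattering energy, it gives good numerical models of multiscale fields [5, 15].

Two basic questions are left open. The first is convergence. The theorem of [2] requires a smooth energy with strict saddles. It applies to quadratic energies, and excludes $\mathbf l^1$ norms and scattering. The second is to identify the process that the descent generates. Later work treats its lack of entropy as a defect, to be reduced by coupling several samples [11] or removed by a diffusion [13].

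This paper addresses both questions for scattering in orthonormal wavelet bases, introduced in Section 2. Section 3 proves global convergence. It relies on a geometric property: every cone on which the scattering network is linear contains a solution of the constraints.

Section 4 identifies the limit and compares it with the maximum entropy model. The simplest case is a binomial cascade, where each dyadic interval shares its mass between its two halves in proportions $(1\pm c)/2$. In a synthesized signal, choose a scale uniformly, and an interval of this scale with probability proportional to its mass. Let $(1\pm\theta)/2$ be the proportions of its two halves. The constraints fix the mean of $\theta$ to be $c$. When the signal size goes to infinity, we prove that
$$
\operatorname{Law}(\theta)\longrightarrow
\begin{cases}
\delta_c & \text{for gradient descent,}\\
(1-c)\,\delta_0+c\,\delta_1 & \text{for maximum entropy.}
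\end{cases}
\tag{1}
$$
Among laws on $[0,1]$ of mean $c$, these have the smallest and the largest variance. Gradient descent finds the correct one. Section 4 also solves the descent in closed form, and shows that the separation between the two models persists for Daubechies wavelets in any dimension.

Our wavelet transforms are subsampled. The redundant, shift-invariant Morlet transforms used in the experiments of [2] are not covered.

**Notation.** We write $\Lambda_n=(\mathbb Z/2^n\mathbb Z)^\ell$ and $d=2^{\ell J}$ for the size of $\Lambda_J$. The average of $f$ over its domain is $\langle f\rangle$, and $\|f\|_p=\langle|f|^p\rangle^{1/p}$. Gradients and adjoints refer to the inner product $\langle fg\rangle$. The Euclidean norm of an energy vector is $|y|$. For $a,\nu\ge0$ of average $1$, we set $KL(a\|\nu)=\langle a\log(a/\nu)\rangle$. Unless otherwise indicated, constants depend only on the wavelet filters.

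## 2 Orthogonal Scattering and Microcanonical Models

We define the wavelet transform and reduce the scattering energy to a single frequency band. We then specify the two models.

### 2.1 Wavelet Transform

Let $Q=2^\ell-1$, and let $h_0,\dots,h_Q$ be real filters of finite support in $\mathbb Z^\ell$. They define refinement operators
$$P_qf(u)=\sum_{k\in\mathbb Z^\ell}h_q(u-2k)f(k).$$
We assume that $P_01=1$, and that the $P_q$ are isometries from $L^2(\Lambda_n)$ into $L^2(\Lambda_{n+1})$ with orthogonal ranges. The wavelet coefficients of $a\in\mathbb R^{\Lambda_J}$ are
$$W_{n,q}\,a=(P_0^{J-n-1}P_q)^*a\in\mathbb R^{\Lambda_n},\qquad 0\le n<J,\quad 1\le q\le Q.$$
The depth $n=0$ is the coarsest scale. We consider two cases.

* **Haar wavelets.** Here $\ell=1$, $h_0=(1,1)$, $h_1=(1,-1)$, and we omit $q$. After reordering pixels, this includes images split in halves along alternating axes.
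* **Regular wavelets.** There is $\alpha>0$ such that, for all $m$ and all bounded $f$ on $\mathbb Z^\ell$,
$$\|P_0^mf\|_\infty\le C\|f\|_\infty,\qquad \|\nabla P_0^mf\|_\infty\le C2^{-\alpha m}\|f\|_\infty, \tag{2}$$
where $\nabla$ denotes nearest neighbor differences. Tensor products of Daubechies wavelets with at least two vanishing moments are regular [8, Section 6.5].

A *cell* of depth $n$ is a dyadic cube of side $2^{J-n}$ in $\Lambda_J$. The wavelets $\psi_{n,q,k}=W_{n,q}^*\delta_k$ are orthogonal, with mean zero and squared norm $2^{-\ell n}$. They are uniformly bounded, and $\psi_{n,q,k}$ is supported in a bounded number of cells of depth $n$ around the cell $k$. Hence there is $L\ge1$, independent of $J$, such that
$$\|W_{n,q}^*f\|_\infty\le L\|f\|_\infty,\qquad \|W_{n,q}a\|_1\le L\|a\|_1. \tag{3}$$
For the same reason, $P_0^m$ and its adjoint are bounded on $L^1$ uniformly in $m$.

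### 2.2 Scattering Energy

The scattering energy of [2] consists of the mean of $x$, the $\mathbf l^1$ norm of each band $z$ of wavelet coefficients, and the $\mathbf l^1$ norms of the wavelet coefficients of each $|z|$. Orthogonal versions of scattering were studied in [6]. In an orthonormal basis, a band $z\in\mathbb R^{\Lambda_J}$ contributes the $K=1+JQ$ coordinates
$$\Phi(z)=\Big(\|z\|_1,\ \big\{\,\|W_{n,q}|z|\,\|_1\big\}_{n<J,\ q\le Q}\Big). \tag{4}$$
The bands are orthogonal coordinates of $x$, and white noise gives an independent white noise in each of them. Both models below therefore factorize over the bands, and it suffices to study (4). One may also apply (4) directly to a density field or to a series of increments. We call $a=|z|$ the *envelope*.

By homogeneity we normalize the target as
$$y=\big(1,\{c_{n,q}\}\big),\qquad |c_n|^2=\sum_qc_{n,q}^2.$$
The $c_{n,q}$ are the normalized second order scattering coefficients. The intermittent regime is the one where they do not decay across scales.

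### 2.3 Maximum Entropy and Gradient Descent Models

The maximum entropy model is the uniform measure on
$$\Omega_{d,\epsilon}=\{z:\ \max_k|\Phi_k(z)-y_k|\le\epsilon\}.$$
The maximum over $k$ replaces the Euclidean norm of [2], so that the bands remain independent.

The gradient descent minimizes $E(z)=\frac12|\Phi(z)-y|^2$, which is neither smooth nor convex. A vector $v$ is a Fréchet subgradient at $z$ if $E(z+w)\ge E(z)+\langle vw\rangle+o(\|w\|_2)$. The limiting subdifferential $\partial E(z)$ is the set of limits of Fréchet subgradients at points tending to $z$. A *gradient curve* is a locally absolutely continuous solution of
$$\dot z_t\in-\partial E(z_t)\quad\text{for almost every } t. \tag{5}$$

For a locally Lipschitz semi-algebraic function, such curves start from every point and coincide with the curves of near-maximal slope [9, Corollary 3.7 and Section 4]. In particular,
$$\tfrac{d}{dt}E(z_t)\le-\|\dot z_t\|_2^2\quad\text{for almost every } t. \tag{6}$$
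Since $E\ge0$, they extend to all $t\ge0$. They need not be unique, and our results hold for all of them.

The explicit iteration of [2] is treated in Section 4.2 for binomial targets. In general, its small step limits are only known to solve a convexified version of (5), and we make no claim about them.

## 3 Convergence of Scattering Gradient Descent

We first construct solutions of the constraints with arbitrary signs. They provide a descent direction at every point.

### 3.1 Cascades with Prescribed Signs

Choose signs $s_*\in\{\pm1\}^{\Lambda_J}$ and $s=(s_{n,q})$, with $s_{n,q}\in\{\pm1\}^{\Lambda_n}$. They define a *sign cone*
$$\mathcal C=\{z:\ s_*z\ge0,\quad s_{n,q}\,W_{n,q}(s_*z)\ge0\ \text{ for all } n,q\}.$$
These closed convex cones cover $\mathbb R^{\Lambda_J}$, and $\Phi$ is linear on each of them.

The *cascade* with parameters $c$ and signs $s$ is $b_s=A_J$, where
$$A_0=1,\qquad A_{n+1}=P_0A_n+\sum_{q=1}^Qc_{n,q}\,P_q(s_{n,q}A_n). \tag{7}$$
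For Haar wavelets, the functions $\zeta_n=W_n^*s_n$ are independent uniform signs under the uniform measure on $\Lambda_J$, and
$$b_s=\prod_{n<J}(1+c_n\zeta_n). \tag{8}$$
This is the binomial cascade. The Haar recursion is used in [16], and its role here is that of Riesz products in the theory of lacunary series.

**Proposition 3.1.** *There is $\kappa\in(0,1]$, depending only on the filters and equal to $1$ for Haar wavelets, such that if $0\le c_{n,q}<\kappa$, then for every choice of signs*
$$b_s>0,\qquad s_*b_s\in\mathcal C,\qquad \Phi(s_*b_s)=y,\qquad \|b_s\|_2^2=\prod_{n<J}(1+|c_n|^2).$$

Appendix A gives the proof. For regular wavelets, we fix $\kappa$ small enough for Appendices A and C, and do not compute its value.

### 3.2 Global Convergence

From now on $J\ge2$, and for some $\delta>0$ and $\bar c$,
$$\delta\le c_{n,q}\le\bar c\le\kappa-\delta\qquad\text{for all } n,q. \tag{9}$$

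**Theorem 3.2.** *Under (9), all local minima of $E$ are global. Every gradient curve, from any initial point $z_0$, converges to a point $z_\infty$ with $\Phi(z_\infty)=y$. Moreover*
$$|\Phi(z_t)-y|\le e^{-t/t_*}\,|\Phi(z_0)-y|,\qquad t_*=\frac{CJ^5}{\delta^4}\Big(\|z_0\|_2^2+\prod_{n<J}(1+|c_n|^2)\Big).$$

Appendix B gives the proof. With Haar wavelets, every nonzero signal has $0\le c_n\le1$, and the inequalities are strict for Lebesgue almost every signal. The Haar scattering flow therefore converges for almost every observation.

With regular wavelets, (9) is a separate condition on each scale. It does not bound $\sum_n|c_n|^2$, so it allows targets arbitrarily far from Gaussian processes.

## 4 Approximations of Multifractal Processes

The microcanonical set contains signals of very different geometries. Sections 4.1 and 4.2 describe those selected by gradient descent. Section 4.3 describes those which make up most of its volume.

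### 4.1 Gradient Descent Selects a Cascade

We associate a reference density $\nu_s$ to each family of signs, and a number $H$ to the target. For Haar wavelets,
$$\nu_s=b_s,\qquad H=\sum_{n<J}I(c_n),\qquad I(c)=\tfrac{1+c}2\log(1+c)+\tfrac{1-c}2\log(1-c).$$
For regular wavelets,
$$\nu_s=\frac{e^{G_s}}{\langle e^{G_s}\rangle},\qquad G_s=\sum_{n,q,k}c_{n,q}\,s_{n,q}(k)\,\psi_{n,q,k},\qquad H=\frac12\sum_{n<J}|c_n|^2.$$

**Proposition 4.1.** *Consider regular wavelets, with $0\le c_{n,q}\le\bar c<\kappa$. Uniformly in the signs,*
$$\log\langle e^{pG_s}\rangle=p^2H+O_p(\bar c^{11/5}J+1)\qquad(p\in\mathbb R),$$
$$\log\langle b_s^{1+p}\rangle=p(1+p)H+O(\bar c^{11/5}J+1)\qquad(0\le p\le1).$$

Appendix C gives the proof. To leading order in $\bar c$, we thus have $\log\langle\nu_s^p\rangle=p(p-1)H$. These are the parabolic exponents of Kolmogorov's log-normal model [12].

**Theorem 4.2.** *Assume (9) and $J\ge J_0(\delta)$. Consider any gradient curve with $\|z_0\|_2^2\le e^H$. Let $a=|z_\infty|$, and let $s$ be the signs of its wavelet coefficients, chosen arbitrarily where they vanish. Then*
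$$KL(a\|\nu_s)\le\Delta,\qquad \big\langle a\,|\log a-H|\big\rangle\le\Delta, \tag{10}$$
*where $\Delta=C_\delta\sqrt{J\log J}$ for Haar wavelets, and $\Delta=C\,\bar c^{21/10}J$ for regular wavelets.*

Appendix D gives the proof. The error $\Delta$ should be compared with $H$, which is of order $c^2J$ when $c_{n,q}=\bar c=c$. The ratio $\Delta/H$ tends to zero for Haar wavelets, at any intermittency. It is $O(c^{1/10})$ for regular wavelets.

White noise of any fixed variance satisfies the condition on $z_0$ with probability tending to $1$. This includes noise with the same mean modulus as the data. Noise with the same variance as the data, as in [2], may violate it, although Theorem 3.2 still applies.

The selection mechanism is simplest for Haar wavelets. Every envelope on $\Phi^{-1}(y)$ satisfies
$$KL(a\|\nu_s)=\langle a\log a\rangle-H\le\log\|a\|_2^2-H.$$
The cascades are thus exactly the minimizers of $\langle a\log a\rangle$ under the constraints. We prove that the descent creates almost no more $\mathbf l^2$ norm than the constraints require, which forces it to end near one of them.

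Consider now Haar wavelets with $c_n=c$. Let $\theta_n(u)=|m_1-m_2|/(m_1+m_2)$, where $m_1,m_2$ are the masses of $a$ in the two halves of the cell of depth $n$ containing $u$. Set $\theta_n=0$ on cells without mass. Let $\pi_a$ be the law of $\theta_n(u)$ when $n$ is uniform and $u$ is drawn proportionally to $a$. The chain rule for relative entropy and Pinsker's inequality give
$$\int(\theta-c)^2\,d\pi_a\le\frac2J\,KL(a\|\nu_s)\longrightarrow0,$$
which is the first line of (1).

The same chain rule controls $m$ consecutive depths below the selected cell. Their conditional relative entropy to the cascade is at most $m\Delta/J$ on average. A zoom on a typical cell therefore matches a binomial cascade in total variation, over any number $m=o(\sqrt{J/\log J})$ of octaves.

### 4.2 An Exact Solution

Theorem 4.2 describes most scales. If the initial modulus is nearly constant, we can also identify the coarsest scales, and analyze the explicit iteration
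$$z^{i+1}=z^i-\tau\,\nabla E(z^i). \tag{11}$$
The gradient is computed by the chain rule, with any value in $[-1,1]$ for the derivative of the modulus at $0$.

We identify $\Lambda_J$ with a partition of $[0,1]$. For $c_n=c$ and independent uniform signs, the measures $b_s(u)\,du$ converge to a random multifractal measure $\mathcal M_c$. This is the $p$-model of turbulent dissipation [14], with $p=(1+c)/2$. All its realizations, averaged on the cells of depth $J$, have the energy $y=(1,c,\dots,c)$.

**Theorem 4.3.** *Consider Haar wavelets and $c_n=c\in(0,1)$. Let $z^0=s_*(1+\sigma\xi)$, where $\xi$ is standard Gaussian white noise and the signs $s_*$ are arbitrary. Set $s_n=\operatorname{sign}(W_n\xi)$ and $S=\sum_n\zeta_n$. There are deterministic numbers $A>0$ and $B$ such that*
$$a_\infty=(B+A\,S)_+$$
*satisfies $\Phi(a_\infty)=y$ and, almost surely,*
$$\lim_{t\to\infty}\ \limsup_{\sigma\to0}\ \limsup_{\tau\to0}\ \big\|\,|z^{\lfloor t/\tau\rfloor}|-a_\infty\big\|_2=0.$$
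*When $J\to\infty$, the random measure $a_\infty(u)\,du$ converges in law to $\mathcal M_c$.*

Appendix E gives the proof. In this limit, the algorithm recovers the whole law of a multifractal measure from one realization.

The formula explains how additive updates create a multiplicative process. The gradient of an $\mathbf l^1$ norm does not depend on amplitudes, so the descent accumulates the branching random walk $S$. The modulus then keeps only its high points. Conditioning a sum of independent signs to be large biases each of them, which produces (8). This is Gibbs conditioning [7]. A similar relation links high points of the Gaussian free field to multiplicative chaos [1].

### 4.3 Maximum Entropy Does Not Give a Cascade

We let $J\to\infty$ and $\epsilon\to0$, with $K\log(1/\epsilon)=o(d)$. This is the regime of [2] in which the thickness $\epsilon$ has a negligible effect on the entropy rate.

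**Theorem 4.4.** *Assume (9) with fixed $\delta$ and $\bar c$. Let $Z$ be uniform on $\Omega_{d,\epsilon}$, and let $a=|Z|$.*

*(i) For every $\eta>0$ there are $T,\gamma>0$ such that, for large $J$,*
$$\operatorname{Prob}\Big(\langle\min(a,T)\rangle\ge1-\frac{\bar c}{\kappa}-\eta\Big)\ge1-e^{-\gamma d}.$$

*(ii) For Haar wavelets with $c_n=c$, the law $\pi_a$ converges weakly, in probability, to $(1-c)\delta_0+c\,\delta_1$.*

Appendix F gives the proof. Under maximum entropy, a fraction at least $1-\bar c/\kappa$ of the mass has bounded amplitude. For gradient descent, (10) gives instead
$$\langle\min(a,T)\rangle\le2\Delta/H+Te^{-H/2}.$$
For constant coefficients $c$, the two models are thus asymptotically singular to each other. This holds for every $c$ with Haar wavelets, and for every small $c$ with regular wavelets.

Maximum entropy meets the constraints across scales with as little mass as possible, and spends the rest on noise, where volume is gained. This is a multiscale form of the localization proved by Chatterjee [4] for one $\mathbf l^1$ and one $\mathbf l^2$ constraint.

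## 5 Conclusion

For orthogonal scattering energies, gradient descent converges globally and follows a selection principle of its own. It approximately minimizes $\langle a\log a\rangle$ under the constraints, and thereby builds a multiplicative cascade. For the $p$-model this gives the correct process, and an exact maximum entropy sampler would give a wrong one.

The selected cascade has multipliers of constant modulus. Learning other multiplier laws, or dependence between bands, requires more statistics. Extending the analysis to shift-invariant complex wavelets, and to the energies of [5, 15], remains open.

## A Proof of Proposition 3.1

By orthogonality, (7) gives
$$\langle A_n\rangle=1,\qquad W_{n,q}b_s=c_{n,q}s_{n,q}A_n,\qquad \|A_{n+1}\|_2^2=(1+|c_n|^2)\|A_n\|_2^2.$$
All assertions follow once every $A_n$ is positive. For Haar wavelets, this is clear from (8).

Consider regular wavelets, and let $\bar c\le1$ bound the $c_{n,q}$. For $A>0$, let $\omega(A)$ be the maximum of $|A(k')/A(k)-1|$ over neighbors $k,k'$. Suppose that $A_n>0$ and $\omega=\omega(A_n)\le1$.

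Fix $m$, an index $1\le i\le m$ and a site $u\in\Lambda_{n+i}$, and put $k=\lfloor2^{-i}u\rfloor$. The values of $A_{n+i}$ at $u$ and its neighbors depend on $A_n$ only in a ball around $k$, whose radius depends only on the filters. In this ball, $A_n=A_n(k)(1+e)$ with $|e|\le C\omega$. Extend $e$ by zero to $\mathbb Z^\ell$. Expanding (7), we get at $u$ and its neighbors
$$A_{n+i}/A_n(k)=1+P_0^ie+O_m(\bar c).$$
If $\omega$ is below a fixed constant and $\bar c$ is small depending on $m$, this ratio exceeds $1/2$. By (2),
$$\omega(A_{n+i})\le C_12^{-\alpha i}\omega+C_m\bar c,$$
where $C_1$ does not depend on $m$.

Choose $m$ with $C_12^{-\alpha m}\le1/2$, and then $\kappa$ small. Since $\omega(A_0)=0$, induction gives $\omega(A_{jm})\le2C_m\bar c$ for all $j$ when $\bar c<\kappa$. Hence
$$A_n>0\quad\text{and}\quad\omega(A_n)\le C\bar c\qquad\text{for all } n. \tag{12}$$
∎

## B Proof of Theorem 3.2

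We use a Łojasiewicz-type argument which also controls the norm of the limit. The approximation $\tilde b$ is needed in Appendix D.

**Lemma B.1.** *Let $\eta,R>0$. Suppose that for each sign cone $\mathcal C$ and each $y'$ with $\max_k|y'_k-y_k|\le\eta$, there are $b\in\mathcal C$ and $\tilde b\in\mathbb R^{\Lambda_J}$ such that*
$$\Phi(b)=y',\qquad\|\tilde b\|_2\le R,\qquad\|b-\tilde b\|_1\le\eta/(2L).$$
*Then all local minima of $E$ are global. Every gradient curve converges and, with $M=(\|z_0\|_2+R)(1+2|y|/\eta)$, satisfies*
$$\|z_t\|_2+R\le M,\qquad|\Phi(z_t)-y|\le e^{-\eta^2t/(4M^2)}|\Phi(z_0)-y|.$$

*Proof.* Fix $z$ and a sign cone containing it. Put $r=\Phi(z)-y$ and $\rho=|r|$. Take $b,\tilde b$ for the target $y'=y-\eta\operatorname{sign}(r)$.

The map $\Phi$ is piecewise linear, so it has one-sided directional derivatives $\Phi'(z;w)$. By (3), each coordinate of $\Phi'(z;w)$ is $L$-Lipschitz in $w$ for $\|\cdot\|_1$. Linearity on the cone gives $\Phi'(z;b-z)=-r-\eta\operatorname{sign}(r)$. Hence
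$$E'(z;\tilde b-z)\le-\rho^2-\frac\eta2\sum_k|r_k|\le-\rho\,(\rho+\eta/2).$$
Also, $\Phi$ is linear along the ray through $z$. Every Fréchet subgradient $v$ at $z$ therefore satisfies
$$\|v\|_2\ge\frac{\rho\,(\rho+\eta/2)}{\|z\|_2+R},\qquad\langle vz\rangle=r\cdot\Phi(z)=\rho^2+r\cdot y. \tag{13}$$
The right sides are continuous in $z$, so (13) holds for all $v\in\partial E(z)$. At a local minimum we may take $v=0$, which gives $\rho=0$.

Now follow a gradient curve. If $\rho$ vanishes, the curve stops by (6). While $\rho>0$, (6) and (13) give
$$-\dot\rho\ge\frac{\|\dot z\|_2^2}{\rho}\ge\|\dot z\|_2\,\frac{\rho+\eta/2}{\|z\|_2+R}. \tag{14}$$
Thus the product $(\|z_t\|_2+R)(\rho_t+\eta/2)$ is non-increasing.

As long as $\rho\ge|y|$, the identity in (13) shows that $\|z_t\|_2$ does not increase. From the first time at which $\rho\le|y|$, we use the monotonicity of the product. Together these give $\|z_t\|_2+R\le M$ for all $t$.

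Finally, (13) and (14) yield $\dot\rho\le-\eta^2\rho/(4M^2)$ and $\int_0^\infty\|\dot z_t\|_2\,dt\le2M\rho_0/\eta$. The curve has finite length, so it converges. ∎

To prove the theorem, take $\eta=\delta/(4J)$. A target $y'$ as in the lemma can be written $y'=\lambda\,(1,c')$, with
$$0<\lambda\le2,\qquad|c'_{n,q}-c_{n,q}|\le\delta/J,\qquad0\le c'_{n,q}\le\kappa-\delta/2. \tag{15}$$
Let $b'_s$ be the cascade with parameters $c'$, and take $b=\tilde b=\lambda s_*b'_s$. By Proposition 3.1, the lemma applies with $R^2=C\prod_n(1+|c_n|^2)$. Since $|y|\le C\sqrt J$, we have $M\le C\delta^{-1}J^{3/2}(\|z_0\|_2+R)$, which gives the stated $t_*$. ∎

## C Proof of Proposition 4.1

We approximate the wavelet series by martingales over blocks of scales. We may assume $\bar c>0$. Let $\Pi_k$ be the averaging operator on cells of depth $k$, and let $g_n=\sum_qc_{n,q}W_{n,q}^*s_{n,q}$, so that $G_s=\sum_ng_n$.

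Fix a cell of depth $k$, and let $n\ge k$. Wavelets of depth $n$ supported inside this cell have zero mean on it. The others cover a fraction $O(2^{k-n})$ of the cell. Hence $\|\Pi_kg_n\|_\infty\le C\bar c\,2^{k-n}$. For $n<k$, (2) and the locality of $P_0^{J-k}$ give $\|g_n-\Pi_kg_n\|_\infty\le C\bar c\,2^{-\alpha(k-n)}$. Summing over $n$,
$$\Pi_kG_s=\sum_{n<k}g_n+O(\bar c). \tag{16}$$

Put $m=\lceil\bar c^{-2/5}\rceil$. For $k<k'\le k+m$, define
$$\Gamma=\sum_{k\le n<k'}g_n=O(m\bar c),\qquad v=\sum_{k\le n<k'}|c_n|^2=O(m\bar c^2).$$
On a cell of depth $k$, split $\Gamma$ into the wavelets supported inside the cell and the rest. By orthogonality, the first part has mean square $v+O(\bar c^2)$ on the cell. The second has root mean square at most $C\bar c\sum_{i\ge0}2^{-i/2}$. Consequently,
$$X=\Gamma+O(\bar c)\quad\Longrightarrow\quad\Pi_k(X^2)=v+O(\sqrt m\,\bar c^2). \tag{17}$$
Both $\sqrt m\,\bar c^2$ and $m^3\bar c^3$ are $O(\bar c^{9/5})$.

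**First formula.** By (16), the increment $X=\Pi_{k'}G_s-\Pi_kG_s$ satisfies (17). Since $\Pi_kX=0$, a Taylor expansion gives
$$\Pi_k\big(e^{pX}\big)=\exp\big(p^2v/2+O_p(\bar c^{9/5})\big).$$
Divide the depths into at most $J/m+1$ blocks, and average successively from the finest block to the coarsest. The total error in the exponent is $O_p(\bar c^{11/5}J+1)$.

**Second formula.** Let $a_n=P_0^{J-n}A_n$, so that $a_J=b_s$. By (12), $A_n(k)=a_n(u)(1+O(\bar c))$ whenever $u$ is in the support of $\psi_{n,q,k}$. Thus
$$a_{n+1}-a_n=\sum_qc_{n,q}W_{n,q}^*(s_{n,q}A_n)=a_n\big(g_n+O(\bar c^2)\big).$$
Since $m^2\bar c^2=O(\bar c)$, we get $a_{k'}=a_k(1+\Gamma+O(\bar c))$.

On a cell of depth $k$, the function $a_k$ is constant up to a factor $1+O(\bar c)$. For $n\ge k$, the boundary argument above gives
$$|\Pi_k(a_{n+1}-a_n)|\le C\bar c\,2^{k-n}(1+C\bar c)^{n-k}a_k.$$
This is summable for small $\kappa$, so $\Pi_kb_s=a_k(1+O(\bar c))$.

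Therefore $X=\Pi_{k'}b_s/\Pi_kb_s-1$ satisfies (17). It also satisfies $\Pi_kX=0$ and $|X|\le Cm\bar c\le1/2$. Hence
$$\Pi_k\big((1+X)^{1+p}\big)=\exp\big(p(1+p)v/2+O(\bar c^{9/5})\big),$$
and we conclude by averaging over the blocks as before. ∎

## D Proof of Theorem 4.2

We apply Lemma B.1 with truncated cascades. Keep $\eta=\delta/(4J)$ and the cascades $b'_s$ of (15). The value $H'$ associated with $c'$ satisfies $|H'-H|\le C_\delta$. We claim that there is $\Delta_1$, of the order stated for $\Delta$, such that $T=e^{H+\Delta_1}$ satisfies
$$\langle(b'_s-T)_+\rangle\le J^{-2}\qquad\text{for all such } c' \text{ and all } s. \tag{18}$$

For Haar wavelets, the $\zeta_n$ are independent with means $c'_n$ under the density $b'_s$. Under this density, $\log b'_s$ has mean $H'$ and is a sum of $J$ independent variables bounded by $C_\delta$. Hoeffding's inequality gives (18) with $\Delta_1=C_\delta\sqrt{J\log J}$.

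For regular wavelets, we use $\langle(b'_s-T)_+\rangle\le T^{-p}\langle(b'_s)^{1+p}\rangle$ with $p=\bar c^{1/10}$. Since $c'_{n,q}\le2\bar c$, Proposition 4.1 gives (18) as soon as
$$\log T\ge(1+p)H'+p^{-1}\big(C\bar c^{11/5}J+C+2\log J\big).$$
For $J\ge J_0(\delta)$, this holds with $\Delta_1=C\bar c^{21/10}J$.

Take $b=\lambda s_*b'_s$ and $\tilde b=\lambda s_*\min(b'_s,T)$. Then $\|\tilde b\|_2^2\le4T$, and $\|b-\tilde b\|_1\le2J^{-2}\le\eta/(2L)$ for large $J$. Since $\|z_0\|_2^2\le T$, Lemma B.1 gives $\|a\|_2^2\le C_\delta J^3T$. By Jensen's inequality for the probability density $a$,
$$\langle a\log a\rangle\le\log\|a\|_2^2\le H+\Delta_2, \tag{19}$$
with $\Delta_2$ of the same order as $\Delta_1$.

We now use the constraints $\langle a\rangle=1$ and $\langle a\,W_{n,q}^*s_{n,q}\rangle=c_{n,q}$. For Haar wavelets, $\log(1+c_n\zeta_n)$ is an affine function of $\zeta_n$, so $\langle a\log\nu_s\rangle=H$. For regular wavelets, $\langle aG_s\rangle=2H$, so Proposition 4.1 gives $\langle a\log\nu_s\rangle=H+O(\bar c^{11/5}J+1)$. After enlarging $\Delta_2$, in both cases
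$$|\langle a\log\nu_s\rangle-H|\le\Delta_2.$$
With (19), this proves $KL(a\|\nu_s)\le2\Delta_2$.

Since relative entropy is nonnegative, we also have $\langle a\log a\rangle\ge H-\Delta_2$. Put $X=\log a-H-\Delta_2$. Then $\langle aX\rangle\ge-2\Delta_2$, and $\langle aX_+\rangle\le\langle ae^X\rangle\le1$ by (19). Thus $\langle a|X|\rangle\le2+2\Delta_2$, and (10) holds with $\Delta=3\Delta_2+2$. ∎

## E Proof of Theorem 4.3

Let $\mathcal G(z)$ be the convex hull of the values which the chain rule can assign to $\nabla E(z)$. This map is upper semicontinuous, has compact convex values and linear growth, and contains $\partial E(z)$. On bounded time intervals, the Euler polygons (11) are relatively compact, and their limits as $\tau\to0$ solve
$$\dot z\in-\mathcal G(z). \tag{20}$$
Uniform limits of solutions are also solutions [10, §7].

Write $a=|z|$, $r_*=\langle a\rangle-1$ and $r_n=\|W_na\|_1-c$. Along a solution of (20), for almost every time,
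$$\dot a(u)=-r_*-\sum_nr_n\,W_n^*\tilde s_n(u)\qquad\text{wherever } a(u)>0. \tag{21}$$
Here $\tilde s_n$ has values in $[-1,1]$, and equals $\operatorname{sign}(W_na)$ wherever $W_na\ne0$.

**Initial phase.** The signs $s_n(k)$ are independent and uniform. Almost surely, for small $\sigma$, the initial point is interior to the corresponding sign cone. The functions $1,\zeta_0,\dots,\zeta_{J-1}$ are orthonormal, so $\dot r=-r$ inside this cone. In particular $r_n<0$, and the moduli of all wavelet coefficients increase.

Up to time $t_0=1/(2J)$, the envelope stays positive. The solution thus remains in the interior of the cone, where it is unique. As $\sigma\to0$, its envelope tends to $1+c(1-e^{-t})S$.

**Reduced dynamics.** Define $a_t=(B_t+A_tS)_+$ by
$$\dot B=1-\mu,\qquad\dot A=c-p,\qquad\mu=\langle a_t\rangle,\qquad p=\langle a_t\zeta_0\rangle=\langle a_tS\rangle/J,$$
with $(B_0,A_0)=(1,0)$. The vector field is Lipschitz, and $a_t$ agrees with the above limit on $[0,t_0]$.

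Let $\lambda=-B/A$ be the threshold, let $\chi=1_{S>\lambda}$, and let $g=A\dot\lambda=-(\dot B+\lambda\dot A)$. We claim that
$$\dot A>0\quad\text{and}\quad g>0\qquad\text{for all } t\ge t_0. \tag{22}$$
This holds at $t_0$, where $\dot B=0$ and $\lambda<0$. While $A>0$, we have $\dot a_t=-g\chi+(\dot A/A)\,a_t$ almost everywhere. Differentiating gives
$$\ddot A=\frac{\langle\chi S\rangle}{J}\,g-\frac pA\,\dot A,\qquad\dot g=\frac{\mu+\lambda p}{A}\,\dot A-\Big(\langle\chi\rangle+\frac{\lambda\langle\chi S\rangle}{J}+\frac{\dot A}{A}\Big)g.$$

We have $\langle\chi S\rangle\ge0$. Since $x\mapsto x_+$ is non-decreasing and $1$-Lipschitz, $0\le p\le A$. If $\lambda<0$, then $\mu\ge B=-\lambda A\ge-\lambda p$, so $\mu+\lambda p\ge0$ in all cases. The off-diagonal coefficients of this system in $(\dot A,g)$ are therefore nonnegative. While (22) holds, $A\ge A_{t_0}$, and the diagonal coefficients are bounded on bounded time intervals. Gronwall's inequality prevents $\dot A$ and $g$ from reaching zero, which proves (22).

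**Uniqueness.** Suppose that a solution of (20) has envelope $a_{t_1}$ at some time $t_1\ge t_0$. On each cell where $a_{t_1}$ is not identically zero, its Haar coefficient is nonzero and has the sign prescribed by $s$. For a short time, these signs persist, the positive sites stay positive, and $r_n<0$.

Let $u$ be a site with $a_{t_1}(u)=0$. Take the largest cell containing $u$ on which $a_{t_1}$ vanishes, and let $u'$ maximize $S$ on this cell. At the depths above this cell, $W_n^*\tilde s_n(u)=\zeta_n(u')$. At the other depths, $W_n^*\tilde s_n(u)\le1=\zeta_n(u')$. The right side of (21) at $u$ is thus at most $-r_*-\sum_nr_n\zeta_n(u')$. Since $S(u')\le\lambda$, this bound equals at time $t_1$
$$\dot B+\dot A\,S(u')\le-g<0.$$
Hence $a(u)$ stays zero for a short time.

During this time, the positive sites obey an affine differential equation. The function $a_t$ obeys the same one, because $\lambda$ increases, so that $\{S>\lambda\}$ is unchanged just after $t_1$. By continuation, the envelope equals $a_t$ for all $t\ge t_1$.

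**Limits.** By compactness and uniqueness, the envelope of (11) at time $t$ tends to $a_t$ as $\tau\to0$ and then $\sigma\to0$.

A gradient curve starting from $s_*a_{t_0}$ solves (20), so its envelope is also $a_t$. By Theorem 3.2, $a_t$ converges to some $a_\infty$ with $\Phi(a_\infty)=y$. Since $c<1$, this limit is positive for at least two values of $S$. Hence $(B_t,A_t)$ converges, and $a_\infty$ has the stated form.

For large $J$, we have $\|a_{t_0}\|_2^2\le2\le e^H$, so Theorem 4.2 gives $KL(a_\infty\|b_s)\le C_c\sqrt{J\log J}$. The variables $\zeta_n$ are exchangeable under the density $a_\infty$, and i.i.d. under $b_s$. Relative entropy to a product measure is superadditive. The relative entropy between the two laws of $(\zeta_0,\dots,\zeta_{m-1})$ is thus at most
$$C_c\sqrt{J\log J}\,\big/\,\lfloor J/m\rfloor\longrightarrow0.$$
For each fixed $m$, the measures $a_\infty\,du$ and $b_s\,du$ therefore give asymptotically the same masses to all cells of depth $m$. This proves the convergence in law to $\mathcal M_c$. ∎

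## F Proof of Theorem 4.4

### F.1 Proof of part (i)

Constants may now depend on $\delta$. The envelope is uniform on $\Omega^+=\Omega_{d,\epsilon}\cap\{z\ge0\}$. We compare this set with the convex bodies
$$\mathcal K(m)=\{a\ge0:\ \langle a\rangle\le m,\ \ \|W_{n,q}a\|_1\le c_{n,q}\text{ for all } n,q\}.$$
Let $V(m)=d^{-1}\log\operatorname{vol}\mathcal K(m)$. It is concave by the Brunn–Minkowski inequality. Let $\mathcal K^k(m)$ be the larger body in which the wavelet constraints are imposed only for $n\ge J-k$.

Put $m'=1-\bar c/\kappa-\eta$, which we may assume positive, and $m=m'+\eta/2$. We must bound the probability of
$$\mathcal B=\{a\in\Omega^+:\ \langle\min(a,T)\rangle\le m'\}.$$

**Step 1: lower bound on the volume of $\Omega^+$.** Fix a sign cone $\mathcal C$ with $s_*=1$. On it, $\Phi$ is linear, and has rank $K$ by Proposition 3.1. Let $f(w)$ be the $(d-K)$-dimensional volume of $\mathcal C\cap\Phi^{-1}(w)$.

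Take $w\in[0,m]\times\prod[0,c_{n,q}]$ and $y'\in y+[0,\epsilon]^K$. The first coordinate of $y'-w$ is at least $1-m$, and the others lie in $[0,\bar c+\epsilon]$. For small $\epsilon$, we have $(\bar c+\epsilon)/(1-m)<\kappa$. Proposition 3.1 then gives $b\in\mathcal C$ with $\Phi(b)=y'-w$.

Translation by $b$ maps the fiber over $w$ into the fiber over $y'$, so $f(y')\ge f(w)$. The range of $w$ has volume at most $1$. Integrating, and summing over the cones, we obtain
$$\operatorname{vol}\Omega^+\ge\epsilon^Ke^{dV(m)}. \tag{23}$$

**Step 2: removing large values.** Let $a\in\mathcal B$. We have $\sum_i2^i\langle1_{a>2^i}\rangle\le2\langle a\rangle\le4$. Hence there is a power of two $T'\in[\sqrt T,T]$ for which $\mathcal U=\{a>T'\}$ satisfies
$$T'|\mathcal U|/d\le C/\log T,\qquad|\mathcal U|\le2d/\sqrt T.$$

Replace the values of $a$ on $\mathcal U$ by arbitrary numbers in $[0,1]$. The new signal is bounded by $T'$ and has mean at most $m'$. At depths $n\ge J-k$, only a fraction $C_k|\mathcal U|/d$ of its wavelet coefficients have changed, and the new values are at most $CT'$ in modulus. It therefore lies in $(1+\beta)\mathcal K^k(m')$, where $\beta=(\epsilon+C_k/\log T)/\delta$.

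The removed values lie in a simplex of volume $(2d)^{|\mathcal U|}/|\mathcal U|!$. Summing over the possible sets $\mathcal U$ gives
$$\operatorname{vol}\mathcal B\le e^{(\beta+o_T(1))d}\operatorname{vol}\mathcal K^k(m'), \tag{24}$$
where $o_T(1)\to0$ as $T\to\infty$, uniformly in $d$.

**Step 3: restoring the coarse constraints.** For $a\in\mathcal K^k(m')$, the coarse signal $(P_0^k)^*a$ has $N=2^{-k\ell}d$ coordinates and a bounded $L^1$ norm. Its possible values are covered by $e^{CN}$ cubes of side $\delta$.

Fix one cube, and let $\mathcal D$ be the convex subset of $\mathcal K^k(m')$ whose coarse signal lies in it. Let $\overline{\mathcal D}$ be the Minkowski average of the $N$ images of $\mathcal D$ under spatial shifts by $2^k\mathbb Z^\ell$. Brunn–Minkowski gives $\operatorname{vol}\overline{\mathcal D}\ge\operatorname{vol}\mathcal D$.

Since $\mathcal K^k(m')$ is convex and invariant under these shifts, it contains $\overline{\mathcal D}$. The coarse signal of each element of $\overline{\mathcal D}$ is uniformly within $\delta$ of a constant. For $n<J-k$, its wavelet coefficients thus satisfy $\|W_{n,q}a\|_1\le\|W_{n,q}a\|_2\le\delta\le c_{n,q}$. Hence $\overline{\mathcal D}\subset\mathcal K(m')$, and
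$$\operatorname{vol}\mathcal K^k(m')\le e^{C2^{-k\ell}d}\,e^{dV(m')}. \tag{25}$$

**Step 4: mass strictly increases entropy.** We show that there are $M>1$ and $\gamma_0>0$ such that, for large $J$,
$$V(M)\ge V(1)+\gamma_0. \tag{26}$$
In this step, volumes are computed in the coordinates formed by $\langle a\rangle$ and the wavelet coefficients. This does not change their ratios.

Let $\mathbf P$ be the law under which the coefficients $W_{n,q}a(k)$ are independent Laplace variables of mean modulus $c_{n,q}$. Its entropy is $h=\sum_{n,q,k}\log(2e\,c_{n,q})$. Its density is at least $e^{-h}$ at the coefficients of any $a\in\mathcal K(1)$.

Let $Y=a-P_0^j(P_0^j)^*a$ be the part of $a$ carried by the $j$ finest depths. On $\mathcal K(1)$, we have $\|Y\|_1\le C_0$, with $C_0$ independent of $j$. Hence
$$\operatorname{vol}\mathcal K(1)\le e^h\,\mathbf P(\|Y\|_1\le C_0).$$

Under $\mathbf P$, the variance $v(u)$ of $Y(u)$ satisfies $v\le Cj$ and $\langle v\rangle\ge2j\delta^2$. Since $\mathbb EY(u)^4\le6v(u)^2$, Hölder's inequality gives
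$$\mathbb E|Y(u)|\ge\sqrt{v(u)/6}\ge v(u)/\sqrt{6Cj}.$$
We can thus fix $j$ so large that $\mathbb E\|Y\|_1\ge2C_0$.

The sites can be divided into a bounded number $N_1$ of classes, within each of which the $Y(u)$ are independent. Hölder's inequality and $e^{-x}\le1-x+x^2/2$, valid for $x\ge0$, give
$$\mathbb E\,e^{-\lambda d\|Y\|_1}\le\exp\big(-2C_0\lambda d+CN_1j\lambda^2d\big)\qquad(\lambda>0).$$
Taking $\lambda$ small, we get $\operatorname{vol}\mathcal K(1)\le e^{h-2\gamma_0d}$ for some $\gamma_0>0$.

We next construct a large subset of $\mathcal K(M)$, by restricting each array $w=W_{n,q}a$ separately.

* At the $j_1$ finest depths, require $\|w\|_1\le c_{n,q}$ and $\|w\|_\infty\le Dc_{n,q}$. A Laplace law conditioned on the second bound has mean modulus below $c_{n,q}$, and its entropy tends to $\log(2e\,c_{n,q})$ as $D\to\infty$. By the law of large numbers, the log-volume per coefficient is at least $\log(2e\,c_{n,q})-\gamma_0/2$, for large $D$ and then large $J$.
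* At depth $n=J-i$ with $i>j_1$, require $\|w\|_\infty\le2^{-i}c_{n,q}$. Relative to $h$, the total loss of log-volume is at most $Qd\sum_{i>j_1}(1+i)2^{-i\ell}$. This is below $\gamma_0d/2$ for large $j_1$.

By (3), these signals satisfy $\|a-\langle a\rangle\|_\infty\le LQ(j_1D+1)$. Call this bound $M-1$, and let $\langle a\rangle$ range over $[M-1,M]$. We obtain a subset of $\mathcal K(M)$ of volume at least $e^{h-\gamma_0d}$, which proves (26).

**Conclusion.** Since $m'<m\le1$, concavity and (26) give $V(m)-V(m')\ge\gamma_0\eta/(2M)$. Combining (23), (24) and (25),
$$\frac1d\log\operatorname{Prob}(\mathcal B)\le-\frac{\gamma_0\eta}{2M}+C2^{-k\ell}+\beta+o_T(1)+\frac Kd\log\frac1\epsilon.$$
Choose $k$, then $T$, then $J$ large. The right side is then below a fixed negative number. ∎

### F.2 Proof of part (ii)

Let $a_n$ be the average of $a$ on cells of depth $n$. Since $\frac12(\sqrt{1+\theta}+\sqrt{1-\theta})\le1-\theta^2/8$,
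$$\sum_{n<J}\langle\sqrt{a_n}\,\theta_n^2\rangle\le8\sum_{n<J}\big(\langle\sqrt{a_n}\rangle-\langle\sqrt{a_{n+1}}\rangle\big)\le8\sqrt{\langle a\rangle}.$$
Put $a'=\min(a,T)$. Its average on a cell of depth $n$ is at most $\sqrt{Ta_n}$. The Cauchy–Schwarz inequality gives
$$\frac1J\sum_n\langle a'\theta_n\rangle\le C\sqrt{T/J}. \tag{27}$$

The constraints give $\langle a\theta_n\rangle=\|W_na\|_1=c+O(\epsilon)$. On the event of part (i), with $\kappa=1$ and $\bar c=c$, we have $\langle a-a'\rangle\le c+\eta+\epsilon$. Together with (27), this yields
$$\frac1J\sum_n\big\langle(a-a')(1-\theta_n)\big\rangle\le\eta+o(1). \tag{28}$$

Adding (27) and (28) shows that $\int\theta(1-\theta)\,d\pi_a\le\eta+o(1)$ with probability tending to $1$. Since $\eta$ is arbitrary, $\pi_a$ concentrates on $\{0,1\}$. Its mean tends to $c$, so it converges in probability to $(1-c)\delta_0+c\,\delta_1$. ∎
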